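# Limit cycles or chaos in the synchronized CODA model coupled with pollution, for couplings below 5/6

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the continuous opinion and discrete action (CODA) model coupled with a pollution dynamics, in the regime where all opinions are synchronized. Simulations suggest that a coupling $\beta>1/2$ leads either to a limit cycle or to chaos. We prove this alternative for every decay rate, almost every threshold between the extreme pollution levels, and almost every $\beta\in(1/2,5/6)$. Almost every synchronized trajectory converges to one of finitely many limit cycles, or is distributed according to one of finitely many measures with positive Lyapunov exponent and positive entropy. For the same thresholds, attracting cycles exist for an open and dense set of couplings in this range. For all but countably many thresholds, almost every synchronized trajectory is chaotic for a set of couplings of positive measure in every right neighborhood of $1/2$. The results cover the decay rate and threshold of the original simulations.

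## I. Introduction

In a CODA model, individuals hold continuous opinions but only observe binary actions [2], [3]. Couthures, Mongaillard, Varma, Lasaulce and Morărescu [1] coupled such a model with a pollution level, which the actions feed and which the agents perceive through a threshold. They showed that, for a coupling $\beta>1/2$ and an intermediate threshold, a synchronized population never settles. Their bifurcation diagram displays limit cycles interlaced with apparently chaotic parameters. The model is studied further in [4], and pitchfork and Hopf bifurcations of a smooth continuous-time version are obtained in [5].

The main conclusion of [1], that strong coupling gives either chaos or a limit cycle, rests on simulations. To our knowledge, neither the existence of observable chaos nor the exhaustiveness of this alternative has been proved.

Such an alternative is what Palis [6] conjectured for typical dynamical systems. It is a theorem for the quadratic family [7] and for nontrivial analytic families of quasiquadratic maps [8]. Those results do not apply here. The synchronized dynamics is two-dimensional and discontinuous, and its return map has infinitely many branches, a logarithmic singularity, and several critical orbits selected by the pollution. For interval maps, positive-measure sets of chaotic parameters are constructed in [9]–[12], and in [13] with logarithmic singularities. Invariant densities for maps with singularities are obtained in [14] under hypotheses on the critical orbits. These works do not classify almost every parameter.

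The main contributions of this paper, all for synchronized opinions, are: i) a proof of the alternative for almost every threshold and almost every $\beta\in(1/2,5/6)$; ii) the density of limit cycles in this range, for the same thresholds; iii) a proof that $\beta=1/2$ is the exact onset of observable chaos, for all but countably many thresholds.

We borrow several tools. The distortion sums and the nested parameter intervals follow Tsujii [11] and Gao and Shen [12]. Comparing an orbit with a critical orbit is the binding argument of [10], organized as in Hofbauer's tower [16]. The use of a generic threshold comes from the theory of piecewise contractions [15], and the construction in Section V resembles a Schmidt game [17]. The new step is Proposition 1. It uses the logarithmic singularity to control the recurrence of all critical orbits at once, with no initial assumption of expansion.

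The paper is organized as follows. Section II states the model and the results. Section III builds the return map. Section IV proves the alternative and the density of limit cycles. Section V treats the onset of chaos, and Section VI concludes.

## II. Problem formulation and preliminaries

### A. Model description

In [1], each of $N$ agents has an opinion $\theta_i\in(-1,1)$, an action $q_i=\operatorname{sgn}\theta_i$ and a nonempty set of neighbors. It emits $e_{\max}$ if $q_i=1$ and $e_{\min}<e_{\max}$ otherwise. The pollution obeys $p(k+1)=\gamma p(k)+\sum_i e_i(k)$, and the public signal is $s=-\operatorname{sgn}(p-\bar p)$. In case of a tie, an action or a signal keeps its previous value. Each opinion moves by $(1-\theta_i^2)(f_i-\theta_i)$, where $f_i$ is $\beta s$ plus $1-\beta$ times the mean action of the neighbors.

Equal opinions remain equal, whatever the graph. Rescale $p$ affinely so that $Ne_{\min}/(1-\gamma)$ and $Ne_{\max}/(1-\gamma)$ become $-1$ and $1$. Write $z$ and $\tau$ for the images of $p$ and $\bar p$. The synchronized dynamics is
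$$
\begin{aligned}
\theta(k+1)&=\theta(k)+(1-\theta(k)^2)\big[(1-\beta)q(k)+\beta s(k)-\theta(k)\big],\\
z(k+1)&=\gamma z(k)+(1-\gamma)q(k),
\end{aligned}\tag{1}
$$
with $q=\operatorname{sgn}\theta$ and $s=-\operatorname{sgn}(z-\tau)$.

**Standing Assumption 1.** $\gamma\in(0,1)$, $\tau\in(-1,1)$, $0<|\theta(0)|<1$ and $z(0)\ne\tau$.

For $\beta\le1/2$ the action never changes and every trajectory converges [1, Lemma 3 and Proposition 1].

**Definition 1.** The threshold $\tau$ is *non-resonant* if it is not fixed by any composition of the maps $z\mapsto\gamma z\pm(1-\gamma)$. Only countably many thresholds are resonant.

**Definition 2.** An *attracting cycle* is a periodic orbit of (1) that avoids $\{\theta=0\}\cup\{z=\tau\}$ and whose opinion multiplier has modulus less than one. A *chaotic measure* is an ergodic invariant probability $\mu$ such that:

- its opinion marginal is absolutely continuous;
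- its Lyapunov exponent $\chi(\mu)$ in the opinion direction is positive;
- the process of actions has positive entropy.

A trajectory is *distributed according to* $\mu$ if its empirical measures converge weakly to $\mu$ and $k^{-1}\log|\partial\theta(k)/\partial\theta(0)|\to\chi(\mu)$.

### B. Main results

**Theorem 1.** Fix $\gamma\in(0,1)$. For almost every $\tau\in(-1,1)$, and also for $(\gamma,\tau)=(1/2,-1/4)$, the following statements hold.

1. For almost every $\beta\in(1/2,5/6)$, system (1) has finitely many attracting cycles, and there are finitely many chaotic measures with the following property. Lebesgue almost every trajectory of (1) converges to one of the cycles or is distributed according to one of the measures. One of the two lists may be empty.
2. System (1) has an attracting cycle for an open and dense set of $\beta\in(1/2,5/6)$.

**Theorem 2.** Let $\gamma\in(0,1)$, let $\tau\in(-1,1)$ be non-resonant, and let $\varepsilon>0$. For a set of $\beta\in(1/2,1/2+\varepsilon)$ of positive measure, (1) has no attracting cycle, and almost every trajectory is distributed according to one of finitely many chaotic measures.

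The bifurcation diagram of [1] uses $\gamma=1/2$ and $\tau=-1/4$. Both theorems apply to these values.

## III. Analysis of the model

Put $a=2\beta-1\in(0,2/3)$. In this section, constants $c,C>0$ are uniform for $a$ in a compact interval, and $\asymp$ means equality up to such constants.

### A. The return map

Let $u=1-q\theta\in(0,1]$. Measured with respect to the current action, the next value of $u$ is
$$G(u)=u(1-u)^2\ \text{ if } s=q,\qquad H(u)=u\big(3+2a-(3+a)u+u^2\big)\ \text{ if } s=-q.$$
The map $H$ is increasing on $[0,1]$, with $H(u)\ge(1+a)u$ and $H(1)=1+a$. Define $u_*$ by $H(u_*)=1$. Then $u_*>4/27=\max_{[0,1]}G$.

While $s=-q$, the pollution cannot cross the threshold. The action therefore eventually switches, at the first step where $u>u_*$. We observe the system just before each switch. After a transient, its state there is $(x,\zeta)$, where
$$x=\log u\in I=(x_*,0],\qquad x_*=\log u_*,\qquad \zeta=(z,q)\in Z=\{|z|<1,\ q(z-\tau)>0\}.$$

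After the switch, $|\theta|=y:=H(e^x)-1\in(0,a]$. The signal then agrees with the action for $m\ge1$ steps, where $m$ is bounded and depends only on $\zeta$. The first of these steps gives $u=K(1+y):=y^2(1-y)$. After $n\ge1$ further steps with $s=-q$, the next observation is
$$\varphi_{m,n}(x)=\log\big(H^n\circ G^{m-1}\circ K\circ H\big)(e^x).\tag{2}$$

The *itinerary* of $(x,\zeta)$ consists of $q$ and the successive symbols $(m,n)$. Each $m$ is determined by the initial $\zeta$ and the earlier symbols. A sequence obeying this rule is *compatible* with $\zeta$. Compatibility does not depend on $x$ or $a$.

We extend $\varphi_{m,n}$ to all $x\in I$ for which the last $n$ applications of $H$ have arguments at most $\sqrt{u_*}$. This domain is an interval starting at $x_*$, where $\varphi_{m,n}\to-\infty$. The true branch is its part $\varphi_{m,n}^{-1}(I)$. There is $\rho\asymp1$ such that the extension continues until it reaches the value $\rho$ or until $x=0$. Removing the last $H$ shows that
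$$0<\varphi_{m,n}(x)\le\rho\ \Longrightarrow\ \text{the true return } x' \text{ satisfies } x'-x_*\asymp\varphi_{m,n}(x).\tag{3}$$
Let $d(x)$ be the distance from $x$ to $\{x_*,0\}$.

**Lemma 1.** Every extended branch $\varphi$ satisfies
$$\varphi'\asymp\frac{|x|}{x-x_*},\qquad -\frac{\varphi''}{\varphi'}\asymp\frac1{d(x)},\qquad \partial_a\varphi\asymp\frac1{x-x_*},\qquad n\le C(1+|\log (x-x_*)|).$$
Moreover, $\partial_a\log\varphi'=O(1/d(x))$, and both partial derivatives of $\log\partial_a\varphi$ are $O(1/(x-x_*))$.

*Proof.* In the variable $\log u$, the derivative of a map $F$ is $uF'/F$. Put $\lambda=3+2a$ and $b=3+a$. For $H$, $G$ and $K$, these derivatives are
$$3-\frac{2\lambda-bu}{\lambda-bu+u^2},\qquad 1-\frac{2u}{1-u},\qquad 2+\frac2y-\frac{1+y}{1-y}.$$
The derivative of the first fraction has numerator $b\lambda-4\lambda u+bu^2\ge2a+2a^2$ on $[0,1]$. So the first expression decreases from $1$ to $0$ with slope $\asymp-1$. The second is positive and decreasing for $u\le4/27$. The third is decreasing, and it is $\asymp1/y$ because $y\le a<2/3$. All the factors of (2) are therefore increasing and concave.

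We have $y\asymp x-x_*$. The first factor has derivative $\asymp|x|$ and nonlinearity (the ratio $-F''/F'$) $\asymp1/|x|$. The factor $K$ has derivative and nonlinearity $\asymp1/y$. Each later factor, at argument $u$, has derivative $1-O(u)\in[c,1]$, and the logarithm of this derivative has partial derivatives $O(u)$. These arguments have bounded sum because $H(u)\ge(1+a)u$. The same inequality bounds $n$.

Finally, $\partial_a\log H$ is smooth and $\asymp1$. Hence $\partial_a\varphi$ is a sum of one term $\asymp1/y$ and $n$ terms $\asymp1$. The chain rule gives all the estimates. ∎

### B. Memory of the pollution

Let $\nu(x)$ be the number of itineraries of $(x,\zeta)$ as $\zeta$ ranges over $Z$. We say that $(a,\tau)$ has *finite memory* if $\tau$ is non-resonant, $\nu(0)<\infty$ and $\int_I\nu<\infty$.

**Lemma 2.** For each $\gamma$, almost every $(a,\tau)$ has finite memory. If $(\gamma,\tau)=(1/2,-1/4)$, this holds for every $a$.

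*Proof.* Fix a non-resonant $\tau_0$ and an integer $\ell$ with $2^{1/\ell}\gamma<1$. For small $\eta$, no composition of at most $\ell$ pollution maps sends a point of $(\tau_0-\eta,\tau_0+\eta)$ back into this interval.

Fix $a,x,q$, and consider the tree of signal words produced when $z(0)\in[-1,1]$ and $|\tau-\tau_0|<\eta/2$. A word of length $k$ determines the actions, so it gives $z(k)=\gamma^kz(0)+b$ for some number $b$. It can have two successors only if $|b-\tau_0|\le\gamma^k+\eta/2$. Beyond a fixed depth, branchings along a path are thus more than $\ell$ steps apart. So there are at most $C2^{k/\ell}$ words of length $k$.

For a given $\tau$, a word branches only if $|b-\tau|\le\gamma^k$. The number of infinite words is at most one plus the number of branchings. Therefore
$$\int_{|\tau-\tau_0|<\eta/2}\nu(x)\,d\tau\le C+C\sum_k2^{k/\ell}\gamma^k<\infty,$$
uniformly in $a$ and $x$. Fubini's theorem proves the first claim.

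Let $(\gamma,\tau)=(1/2,-1/4)$. Resonance would make $(2^k-1)/4$ an integer for some $k\ge1$, which is impossible. Every complete run of equal actions lasts $m+n+1\ge3$ steps, so it ends with $|z|\ge3/4$. It follows that $m=2$ after a switch to $-1$, and $m=1$ after a switch to $1$. Only the first $m$ depends on $z$, so $\nu$ is bounded. ∎

If $\tau$ is non-resonant, a trajectory meets $\tau$ at most once. A small perturbation of $z$ in a suitable direction then preserves any finite part of its itinerary. Consequently, when $\nu(x)<\infty$, each itinerary of $x$ is produced by a set of $z$ with nonempty interior.

### C. Renewals

Let $(x_k,\zeta_k)$ be an orbit of the return map with $x_k\neq0$ for all $k$. Put $d_k=d(x_k)$ and $D_k=\prod_{l<k}\varphi'(x_l)$, and define
$$S_k=1+\sum_{l<k}D_l,\qquad A_k=1+\sum_{l<k}\frac{D_l}{d_l},\qquad \sigma_k=\frac{D_k}{A_k},\qquad j_k=\log\frac{A_{k+1}}{A_k}=\log\Big(1+\frac{\sigma_k}{d_k}\Big).$$
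Note that $S_k\le CA_k$. Also $\sigma_k\le C$, since $\varphi'\le C/d$.

The points $x'$ such that $(x',\zeta_0)$ has the same first $k$ symbols form an interval, called a *cylinder*. It is mapped onto an interval $(x_*,w_k]$. Here $w_0=\tilde w_0=0$ and
$$\tilde w_{k+1}=\min(\varphi(w_k),\rho),\qquad w_{k+1}=\min(\tilde w_{k+1},0),$$
where $\varphi$ is the extended branch used by $x_k$, with value $+\infty$ outside its domain. Put $g_k=\tilde w_k-x_k$. We call $k$ a *renewal* if $w_k=0$.

The *critical orbit* $v=(v_r)_{r\ge0}$ of $\zeta$ is the orbit of $(0,\zeta)$, indexed from its first return. We write $D_r(v)$, $S_r(v)$, and so on, for its quantities.

Let $k\ge1$ and let $i<k$ be the last renewal before $k$. The *guide* of time $k$ is $(v,r)$, where $v$ is the critical orbit of $\zeta_i$ and $r=k-i-1$. If $k$ is not a renewal, then $w_k=v_r$. If $k$ is a renewal, (3) gives
$$v_r-x_*\le C\tilde w_k\le Cg_k,\qquad\text{provided } v_r\ne0.\tag{4}$$

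For a critical orbit with fixed $\zeta$, put $Q_k=dv_k/da$ and $r_k=\sigma_k/Q_k$.

**Lemma 3.** The following statements hold along any sequence of branches, compatible or not.

(a) $\sigma_k\ge cg_k$. In particular, $j_k\ge c$ at renewals.

(b) The guide satisfies $S_r(v)\le Cx_i^{-2}$.

(c) If $k$ is not a renewal, then $g_k\ge cx_i^2D_r(v)$.

(d) If $x_0$ moves by at most $c/A_k$, the first $k$ extended branches still apply. The $d_l$ with $l<k$ and the $D_l$ with $l\le k$ change by a factor of at most $2$. For a critical orbit, the same holds when $a$ moves by at most $cr_k$, and it also holds for the $Q_l$ with $l\le k$. Moreover, $r_k\le Cd_l/Q_l$ for $l<k$.

*Proof.* Let $J=[x,x']$, with $\varphi(x)\in I$ and $\varphi(x')\le\rho$. Since $|\varphi J|\le C$, integrating $\varphi'$ gives $x'-x_*\le C(x-x_*)$. Hence $-\varphi''/\varphi'\ge c/d(x)$ on $J$. Integrating this bound from either end gives
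$$\frac{\varphi'(x)}{|\varphi J|}\ge\frac1{|J|}+\frac c{d(x)},\qquad \frac{\varphi'(x')}{|\varphi J|}\le\frac1{|J|}-c.\tag{5}$$

Apply the first inequality to the subinterval of $[x_k,w_k]$ that is mapped onto $[x_{k+1},\tilde w_{k+1}]$. We get $D_{k+1}/g_{k+1}\ge D_k/g_k+cD_k/d_k$, and summing proves (a). At a renewal, $g_k\ge d_k$.

If $i+1$ is not a renewal, then $g_{i+1}\ge cx_i^2$. By the second inequality in (5), the positive quantity $D_l(v)/g_{i+1+l}$ decreases by at least $cD_l(v)$ at each step before the next renewal. This proves (b). Statement (c) follows from concavity.

For (d), as long as the stated bounds hold, $x_l$ moves by at most $2cD_l/A_k$. By Lemma 1, the total change of $\log D_l$ is then $O(c)$. So the bounds persist if $c$ is small.

For the parameter version, $Q_0\asymp1$ and $Q_{l+1}=\varphi'Q_l+\partial_a\varphi$. Hence $Q_l\ge c$ and $Q_l/D_l$ increases, which gives
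$$1+\sum_{l<k}Q_l/d_l\le C/r_k.$$
Each $Q_l$ is a sum of positive products of factors $\varphi'$ and $\partial_a\varphi$. By Lemma 1, the logarithmic derivative of each product is at most $C/r_k$, and the same argument applies. ∎

## IV. Analysis of the synchronized behavior

Throughout this section, $Z$ may be replaced by an open forward-invariant subset that every orbit enters.

### A. Behavior of the critical orbits

The first lemma says that approaching an end of $I$ requires a large accumulated distortion.

**Lemma 4.** Assume finite memory, and consider an orbit with $A_\infty=\infty$. For every $M$ there is $\delta>0$ such that
$$k\le k',\quad d_{k'}<\delta\quad\Longrightarrow\quad\sum_{l=k}^{k'}D_l/d_l>MD_k.$$

*Proof.* Suppose not, and shift the orbit to the offending times $k$. We obtain segments $x^\iota$ along which $\sum D_l/d_l\le M$ and whose last $d_l$ tends to zero as $\iota\to\infty$.

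On these segments, $d_l\ge D_l/M$ and $D_{l+1}\ge cd_lD_l$. So for each fixed $l$, the distance $d_l$ is bounded below independently of $\iota$. The lengths of the segments therefore tend to infinity.

Along a subsequence, the symbols stabilize to a sequence $\omega$, and $x_0^\iota$ converges to a point that follows $\omega$ with $A_\infty\le M+1$. By Lemma 3(d), a whole neighborhood of this point follows $\omega$ with $A_\infty<\infty$. By Lemma 3(a), $\omega$ has a last renewal $i$. Thus the point $0$ follows the $i$-th shift of $\omega$ forever.

The itinerary of $(0,\zeta_i^\iota)$ agrees with this shift for as long as $x^\iota$ follows $\omega$. There are finitely many such itineraries, so it equals the shift for large $\iota$. Then $\omega$ is compatible with $\zeta_0^\iota$, and it is the true itinerary of $x^\iota$. This gives $A_\infty<\infty$, a contradiction. ∎

The next lemma excludes a null set of parameters.

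**Lemma 5.** Fix $\zeta$ and $\varepsilon>0$, and let $U$ be large enough. For almost every $a$, there is $C_0$ such that the critical orbit of $\zeta$ satisfies
$$\sum_{l\le k}(j_l-U)_+\le\varepsilon\log A_k+C_0\qquad\text{for all }k.\tag{6}$$
If $\sup_lj_l\le U-C$ at some $a_0$, then a single $C_0$ works on at least three quarters of every sufficiently small interval centered at $a_0$.

*Proof.* All constants below are independent of $U$. Call $a^*$ a *center of order* $k\ge1$ if $k$ is the first time at which $v_k(a^*)=0$. Put $r(a^*)=r_k(a^*)$. By Lemma 3(d) and (3),
$$\frac{\sigma_k}{d_k}(a)\asymp\frac{r(a^*)}{|a-a^*|}\qquad\text{for }0<|a-a^*|\le c\,r(a^*).\tag{7}$$
Conversely, $v_k$ moves at speed $\asymp Q_k$ relative to both ends of $I$. So if $\sigma_k/d_k$ is large at $a$, there is a center within distance $Cd_k/Q_k$ of $a$, and (7) applies.

For each center, *mark* the half-open dyadic interval containing it and its two neighbors. Take their length $\asymp e^{-U}r(a^*)$, large enough that they cover all the $a$ for which this center gives $j_k>U$. On a marked interval $\Omega$, put $Y(a)=\log(2|\Omega|/|a-a^*|)\ge0$. Then
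$$Y=j_k-U+O(1),\qquad \int_\Omega e^{Y/2}\le C|\Omega|.$$

Marked intervals of the same order are disjoint, because the extended $v_k$ is increasing in $a$. If $\Omega$ and $\Omega'$ have orders $k<k'$ and both contain $a$, then
$$|\Omega'|\le Ce^{-U}r_{k'}\le Ce^{-U}d_k/Q_k\le|a-a^*|/10.$$
So the marked intervals containing $a$ form a decreasing sequence $\Omega_1\supset\Omega_2\supset\cdots$, and $Y_1+\dots+Y_n$ has bounded oscillation on $\Omega_{n+1}$.

Let $\Gamma$ be the total length of the maximal marked intervals. Integrating one generation at a time gives $\int e^{(Y_1+\dots+Y_n)/2}\le C^n\Gamma$, where the integral is over the parameters lying in at least $n$ marked intervals. By Markov's inequality, outside a set of measure $C\Gamma e^{-t/2}$ we have $Y_1+\dots+Y_n\le Cn+t$ for all $n$.

Each marked interval of order less than $k$ that contains $a$ contributes at least $U-C$ to $\log A_k$. Therefore
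$$\sum_{1\le l\le k}(j_l-U)_+\le C\Big(1+\frac{\log A_k}{U-C}\Big)+t.$$
Taking $U$ large and letting $t\to\infty$ proves the first claim.

In the second claim, (7) shows that $a_0$ is at distance at least $10|\Omega|$ from every marked $\Omega$. The marked intervals meeting $[a_0-\eta,a_0+\eta]$ thus have $\Gamma\le3\eta$, and a fixed $t$ suffices. ∎

Call $a$ *good* if:

- $(a,\tau)$ has finite memory;
- for every rational $z$, the critical orbits avoid $0$ and satisfy (6) for each $\varepsilon$, with some $U$ and $C_0$;
- no composition of branches has an interior fixed point of multiplier $1$.

Almost every $a$ with finite memory is good. Indeed, $Q_k>0$ shows that a critical orbit hits $0$ for only countably many $a$. If a composition $\Phi$ has a fixed point $\bar x$ of multiplier $1$ at $a$, then $\Phi(\bar x)>\bar x$ for slightly larger parameters, and concavity forbids another such point there. So these parameters are countable too.

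For good $a$, there are at most $\nu(0)$ critical orbits. Each is realized by a rational $z$.

**Proposition 1.** Let $a$ be good and $b\ge3$. There is $\delta_1>0$ such that every critical orbit satisfies
$$d_k\ge\min(\delta_1,S_k^{-1/b})\qquad\text{for all }k.$$

*Proof.* Fix a small $\varepsilon$. The constants $c,C$ in this proof do not depend on it.

*Step 1: visits near $x_*$ contribute little to $\log A_k$.* Let $B(v)=\{l:v_l-x_*<\delta_0\}$. We claim that, for suitable $\delta_0$ and $C_1$, every critical orbit satisfies
$$j_k\le\varepsilon\log A_k+C_1,\qquad\sum_{l\le k,\ l\in B(v)}j_l\le2\varepsilon\log A_k+C_1.\tag{8}$$
The first bound follows from (6). The second is trivial if $A_\infty<\infty$. Otherwise, let $l<l'$ be consecutive elements of $B(v)$. The singularity of $\varphi'$ at $x_*$ gives
$$D_{l+1}\ge cD_l/d_l=cA_{l+1}(1-e^{-j_l}).$$
Given $M$, choose $\delta_0$ by Lemma 4. If $M$ is large in terms of $U$ and $\varepsilon$, then
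$$\log\frac{A_{l'+1}}{A_{l+1}}\ge\log\big(1+cM(1-e^{-j_l})\big)\ge\frac{\min(j_l,U)}{\varepsilon}.$$
Sum over all but the last two elements of $B(v)\cap[0,k]$, and add (6). This proves (8). We also take $\delta_0$ smaller than $|I|/2$ and than every $d_0(v)$.

*Step 2: a first failure.* Let $\delta<\delta_0$ be small. Suppose that some critical orbit has $S_k\le\delta^{-b}$ and $d_k\le\delta$. Choose $k$ minimal over all critical orbits. Starting from this pair $(v,k)$, take its guide, then the guide of that guide, and so on. The times strictly decrease.

Every pair $(v',r)$ in this chain satisfies
$$S_r(v')\le\delta^{-b},\qquad A_r(v')\le\delta^{-b-1}.\tag{9}$$
Indeed, if the first bound holds, minimality gives $d_l(v')>\delta$ for all $l<r$. This implies the second bound. By Lemma 3(b), it also implies that the next guide has $S\le C\delta^{-2}\le\delta^{-b}$.

*Step 3: following the chain.* The first guide lies within $C\delta e^{j_k}$ of $x_*$. If $k$ is a renewal, this follows from (4) and $g_k\le C\sigma_k\le C\delta e^{j_k}$. Otherwise the guide is $v_k+g_k$. In that case $v_k$ cannot be within $\delta$ of $0$, since the guide would be closer still, against minimality. So $v_k-x_*\le\delta$, and the bound follows again.

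Now let $(v',r)$ be a pair of the chain with $e:=v'_r-x_*<\delta_0$. Then $r\ge1$, and Lemma 3(a) gives
$$e+g_r\le e\,(1+C\sigma_r/d_r)\le e\exp(Cj_r).$$
If $r$ is not a renewal, $e+g_r$ is the distance from the next guide to $x_*$. If $r$ is a renewal, then $e+g_r\ge|I|$. We stop as soon as this quantity reaches $\delta_0$, which must happen because the times decrease. Hence
$$\log(\delta_0/\delta)\le C+j_k(v)+C\sum j_r(v'),$$
where the sum runs over distinct pairs of the chain with $r\in B(v')$.

Apply (8) and (9) to each of the at most $\nu(0)$ critical orbits. We obtain
$$\log(1/\delta)\le C\nu(0)(b+1)\,\varepsilon\log(1/\delta)+C_2,$$
with $C_2$ independent of $\delta$. Choose $\varepsilon$ so that the coefficient on the right is at most $1/2$. Then $\delta$ is bounded below, which proves the proposition. ∎

In the rest of this section, $a$ is good and constants may depend on it.

**Proposition 2.** Each critical orbit is of one of two kinds.

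- *Contracting:* $S_\infty<\infty$, and the orbit converges to an attracting cycle.
- *Expanding:* $\inf_kD_k>0$, and $S_k$ grows faster than every power of $k$.

*Proof.* Suppose that $S_\infty(v)<\infty$. By Proposition 1, $\inf d_k>0$, so $A_\infty<\infty$ and there is a last renewal. From then on, $v$ is guided by a single critical orbit $v'$, and $S_\infty(v')<\infty$ by Lemma 3(b). The itinerary of $v'$ is a proper shift of that of $v$. Repeating this among finitely many orbits shows that the itinerary of $v$ is eventually periodic.

The branches are increasing, so $v$ converges monotonically, along each residue class of the period, to an interior periodic orbit. Its multiplier is at most $1$, hence less than $1$. The pollution converges to a periodic orbit, which avoids $\tau$ by non-resonance. The limit is thus an attracting cycle.

Consider next any orbit that converges to no attracting cycle, at a non-renewal time $k$ with a contracting guide $(v,r)$. The points $x_k$ and $v_r$ share the same pollution state, and $v_r$ approaches a cycle with an open basin. Together with Lemma 3(c), this gives an $r_0$ such that
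$$g_k\ge cx_i^2\ \text{ always},\qquad g_k\ge c\ \text{ if }r\ge r_0.\tag{10}$$

Now let $S_\infty(v)=\infty$, so that $v$ converges to no attracting cycle. Let $\underline D_k$ be the minimum of $1$ and of the $D_r(v')$, over $r\le k$ and all critical orbits with $S_\infty(v')=\infty$. At a renewal, $g_k\ge d_k$. At other times, $g_k\ge cd_i^2\,\underline D_{k-1}$ by Lemma 3(c) and (10). Since $D_k=\sigma_kA_k\ge cg_kS_k$, Proposition 1 gives
$$D_k\ge c_b\,S_k^{1-2/b}\,\underline D_{k-1}.\tag{11}$$
For large $k$, the factor in front of $\underline D_{k-1}$ exceeds $1$ for each of these orbits. So $\underline D_k$ is eventually constant. Then $S_{k+1}-S_k\ge cS_k^{1-2/b}$, which gives $S_k\ge ck^{b/2}$. Since $b$ is arbitrary, the proof is complete. ∎

### B. Behavior of typical orbits

Fix $\zeta_0$. Discard the countably many $x_0$ whose orbit hits $0$ or has eventually periodic $x_k$.

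An orbit with finitely many renewals is eventually guided by one critical orbit, which is contracting by Lemma 3(b). Its itinerary is then eventually periodic, so it converges to a periodic orbit. This orbit is interior, because the branches tend to $-\infty$ at $x_*$ and the guide stays away from $0$. It is attracting, because we discarded the points that land on it. It is the cycle of the guide, because a concave map has at most one attracting fixed point.

Conversely, an orbit that converges to an attracting cycle has $A_\infty<\infty$, hence finitely many renewals. In particular, every attracting cycle attracts a critical orbit, and there are at most $\nu(0)$ cycles.

Let $R\subset I$ be the set of $x_0$ with infinitely many renewals. Denote the renewals by $0=i_0<i_1<\cdots$, and put $\xi_l=d_{i_l}$.

**Lemma 6.** Uniformly in $\zeta_0$, $l$, $T\ge1$, $\eta>0$ and measurable $E\subset I$,
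$$\int_{\{i_l<\infty\}}\xi_l^{-1/2}\,dx_0\le C,\qquad \frac1T\sum_{k<T}\big|\{x_0\in R:\sigma_k<\eta\}\big|\le C\eta^{1/8},\tag{12}$$
$$\frac1T\sum_{k<T}\big|\{x_0\in R:x_k\in E\}\big|\le C|E|^{1/9}.\tag{13}$$

*Proof.* Let $P$ be a cylinder ending at the renewal $k=i_{l+1}$, with guide $(v,r)$. It is mapped onto $I$, and Lebesgue measure on $P$ is carried to the density $1/D_k$. By Lemmas 1 and 3(a) and by (4), the logarithmic derivative of this density is at most
$$C/\sigma_k\le C/\tilde w_k\le C/d_r(v).$$
After normalization, the density is therefore at most $C/d_r(v)$. Hence $\int_P\xi_{l+1}^{-1/2}\le C|P|\,d_r(v)^{-1/2}$.

Proposition 1 with $b=4$ and Lemma 3(b) give $d_r(v)\ge c\,\xi_l^{1/2}$ on $P$. Summing over $P$,
$$\int\xi_{l+1}^{-1/2}\le C\int\xi_l^{-1/4}\le C\Big(\int\xi_l^{-1/2}\Big)^{1/2}.$$
This proves the first bound.

For $x_0\in R$ and $i_l\le k<i_{l+1}$, Lemma 3, Proposition 2 and (10) give $\sigma_k\ge c\,\xi_l^2$. For small $\eta$, at most $C\xi_l^{-1/4}$ of these times have $\sigma_k<\eta$. For a contracting guide, this follows from (10). For an expanding guide, it follows from $cr^8\le S_r(v)\le C\xi_l^{-2}$. The second sum in (12) is thus at most
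$$\sum_{l<T}\int C\xi_l^{-1/4}\,\mathbf 1\{\xi_l^2<C\eta\}\le CT\eta^{1/8}.$$

Finally, let $P$ be any cylinder of length $k$, and consider a point of $P$ with $\sigma_k\ge\eta$. By Lemma 3(d), the density $1/D_k$ is comparable on an interval of length $c\eta$ in the image of $P$. So $1/D_k\le C|P|/\eta$ at that point. Summing over $P$, the left side of (13) is at most $C\eta^{1/8}+C|E|/\eta$. Take $\eta=|E|^{8/9}$. ∎

**Proof of Theorem 1, part 1.** By Lemma 2, it suffices to treat a good $a$.

*An invariant measure.* Let $\hat X$ be the set of pairs $(x,\omega)$, where $\omega$ is an itinerary of $x$. Equip it with the measure $\hat m$ given by Lebesgue measure in $x$ and counting measure in $\omega$. By Section III-B, $\hat m$ is finite and equivalent to the image of Lebesgue measure on $I\times Z$. The return map induces a nonsingular map $\hat\varphi$ on $\hat X$. Let $\hat R$ be the invariant set of points that converge to no attracting cycle, and suppose that $\hat m(\hat R)>0$.

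Restrict the image of Lebesgue measure to $\hat R$ and average its first $T$ iterates. By (13), these averages give mass at most $C\hat m(\hat E)^{1/9}$ to any set $\hat E$. Their densities are therefore uniformly integrable. A weak limit is an invariant measure $\hat\mu\ll\hat m$ with
$$\hat\mu\{x\in E\}\le C|E|^{1/9}.\tag{14}$$
The points of $\hat R$ that never enter $\{d\hat\mu/d\hat m>0\}$ form a forward-invariant set. Its mass under the averages is at least its initial mass, and its $\hat\mu$-mass is zero. So it is null, and Birkhoff's theorem applies to almost every point of $\hat R$.

*Finitely many components.* We claim that every forward-invariant set $\hat E\subset\hat R$ of positive measure projects onto almost all of $I$.

Choose $\zeta_0$ for which the corresponding set $E$ of initial points has positive measure. By (12) and Fatou's lemma, $E$ has a density point $x_0$ such that, for every small $\eta$, infinitely many $l$ satisfy $\xi_l\ge\eta$. At such a renewal $k$, a neighborhood of $x_0$ in its cylinder is mapped onto $(x_*,-\eta]$. The distortion is bounded in terms of $\eta$, because $\sigma_k\ge c\eta$ there. These neighborhoods shrink to $x_0$, because $D_k\ge c\eta A_k\to\infty$. The claim follows.

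Thus $\hat m(\hat E)\ge|I|$, and $\hat\mu$ has finitely many ergodic components.

*Positive exponent and entropy.* By (14), $\log d$ is integrable. By Lemma 1, so are $\log\varphi'$ and the return time. Hence $k^{-1}\log D_k$ converges to a constant $\hat\chi$ on each component.

By (12) and Fatou's lemma, almost every orbit has an $\eta>0$ for which $\{k:\sigma_k\ge\eta\}$ has positive upper density. At these times, $j_k\ge c\eta$ and $D_k\ge\eta A_k$. Therefore $\hat\chi>0$.

Let $h$ be the entropy of the symbol process of a component. It is finite because $n$ has finite mean. By the Shannon–McMillan–Breiman theorem, for large $k$, half of the component is covered by $e^{(h+\varepsilon)k}$ words of length $k$ and satisfies $D_k\ge e^{(\hat\chi-\varepsilon)k}$. The projection of this half to $I$ has measure at most $|I|e^{(h-\hat\chi+2\varepsilon)k}$. By (14), $h\ge\hat\chi>0$.

*Return to the original time.* Unfold a component in the original time, and take the two-sided stationary version of the resulting ergodic process $(\theta(k),q(k),s(k))$. Put
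$$z(k)=(1-\gamma)\sum_{l\ge1}\gamma^{l-1}q(k-l).$$
This is the limit of the true pollution values of trajectories started further and further in the past. It equals $\tau$ at most once, hence almost surely never, by stationarity. So the process solves (1). Let $\mu$ be the law of $(\theta(0),z(0))$.

The opinion marginal of $\mu$ is a countable sum of images of absolutely continuous measures under nonconstant analytic maps, so it is absolutely continuous. Its exponent is $\hat\chi$ divided by the mean return time. The actions determine $z$, hence the signals and the symbols. By Abramov's formula, they have positive entropy. Thus $\mu$ is a chaotic measure.

Along any trajectory, the last $\ell$ actions determine $z$ up to $2\gamma^\ell$. Between two returns, the logarithm of the derivative changes by $O(1+|\log d_k|)=o(k)$. Birkhoff's theorem therefore shows that almost every point attached to this component is distributed according to $\mu$.

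Finally, every initial condition of (1) reaches $I\times Z$ through one of countably many maps, each a nonconstant polynomial in $\theta$ and affine in $z$. Preimages of null sets under these maps are null. ∎

### C. Density of limit cycles

**Proof of Theorem 1, part 2.** Attracting cycles persist under small changes of $a$. It remains to approximate a good $a$ that has no attracting cycle.

Fix $\delta>0$, and observe the stationary process above at its returns. By the claim on projections, the event $x\in(-\delta,0)$ has positive probability. Almost surely $\nu(x)<\infty$ and the trajectory avoids $\tau$, so the itinerary is locally constant in $z$. Choose a subevent of positive probability on which $q$ is fixed, $z$ varies by less than $\eta/2$, and the itinerary is constant on $[z-\eta,z+\eta]$.

By recurrence, almost every point of this subevent returns to it at arbitrarily large times $k$ with $x_k\ge x_0$. Otherwise an iterate of an induced measure-preserving map would strictly decrease $x$.

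For large $k$, the word of length $k$ maps $[z_0-\eta,z_0+\eta]$ into itself. So its periodic repetition is compatible with a periodic pollution. The associated composition $\Phi$ maps the part of the cylinder to the left of $x_0$ onto $(x_*,x_k]$. By concavity, this part has length at most $|I|/D_k$, which tends to zero. Hence $\Phi$ has a fixed point $\bar x\in(-2\delta,0)$, and it must be repelling.

Now decrease $a$. While this orbit remains interior and repelling, its points move to the right, and
$$-\frac{d\bar x}{da}=\frac{\partial_a\Phi}{\Phi'-1}\ge c.$$
So this situation ends within parameter distance $C\delta$. No point of the orbit can reach $x_*$, since its image would tend to $-\infty$. If a point approached $0$, the multiplier would tend to zero. The multiplier therefore reaches $1$ first. For slightly larger parameters, the strictly concave function $\Phi(x)-x$ has a positive maximum, and $\Phi$ has an attracting fixed point. ∎

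## V. Onset of chaos

For small $a$, every run of equal actions is long, so $qz$ is close to $1$ after each return. On a set $Z_0=\{\zeta\in Z:qz>1-\eta\}$ with small $\eta$, the integer $m$ depends only on $q$. Thus, for non-resonant $\tau$, every small $a$ has finite memory. Replacing $Z$ by $Z_0$ leaves two critical orbits.

**Lemma 7.** There are arbitrarily small $a_0$ at which both critical orbits satisfy $\inf_kd_k>0$ and $D_k\to\infty$.

*Proof.* Constants in this proof are independent of $a$, and $o(1)$ refers to $a\to0$. Let $\alpha=\log a$ range over an interval of length $2$. Fix $L=|\alpha|+O(1)$ and $X=\log L$.

*Step 1: the return map for small $a$.* Use the coordinate $t=\log u$ at the time when the signal switches. In terms of the preceding $y$,
$$t=2\log y+\log(1-y)+O(y^2),$$
and only the last term, which is smooth, depends on $m$. The two critical orbits start at the values $t^\pm$ corresponding to $y=a$. Thus $t^\pm=2\alpha+O(a)$ and $t^+-t^-=O(a^2)$. All values of $t$ used below satisfy $|t-2\alpha|\le12$.

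Starting from $\theta_0=1-e^t$, the modulus of the opinion follows $\theta_{i+1}=\theta_i^3-a(1-\theta_i^2)$ until the switch. If $\theta$ is its last value before the switch, the next $y$ is $a(1-\kappa)$, where
$$\kappa(t)=\theta^2+\theta^3/a.$$
This defines two return maps $f_\pm$ in the variable $t$, which are applied alternately.

Put $\ell_i=-\log\theta_i$ and $b_i=ae^{3\ell_i}$, so that
$$\ell_{i+1}=3\ell_i-\log\big(1-a(e^{3\ell_i}-e^{\ell_i})\big).$$
Suppose that $\theta_n\le a^{1/4}$ and $\theta_{n-1}^3\ge X^2a$. Then $n=O(L)$, $\ell_{n-1}\asymp\ell_n\asymp L$, $b_{n-1}\le X^{-2}$, and $b_i\le a^{2/3}$ for $i<n-1$.

Regard $\log(\ell_{i+1}/\ell_i)$ as a function of $(\log\ell_i,\alpha)$. Its first two derivatives in $\log\ell_i$ are $O(b_i)$ and $O(b_i(1+\ell_i))$. Its derivative in $\alpha$ is $O(b_i/(1+\ell_i))$, and its mixed derivative is $O(b_i)$. The chain rule gives
$$\partial_t\ell_n\asymp L,\qquad\partial_t^2\ell_n=O(L^2),\qquad\partial_\alpha\ell_n=O(1),\qquad\partial_t\partial_\alpha\ell_n=O(L).$$

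Let $F$ be the set of $t$ for which some $\theta_i^3$ lies in $[0.99a,X^2a]$. Its components have length $O(\log X/L)$ and spacing $\log3+o(1)$. Outside $F$ we have $X^6a^2/2\le\kappa\le0.991$, and
$$
\begin{gathered}
-\partial_t\log\kappa\asymp L,\qquad f_\pm'\asymp L\kappa,\qquad t^\pm-f_\pm\asymp\kappa,\\
|\partial_t\log f_\pm'|\le CL,\qquad|\partial_\alpha\log\kappa|+|\partial_\alpha f_\pm|+|\partial_\alpha\log f_\pm'|\le C.
\end{gathered}\tag{15}
$$
Moreover, $f_+-f_-$ and $\log(f_+'/f_-')$ are $O(a^2)$.

*Step 2: a reference orbit.* Let $V$ be the set of $t$ with $\theta^3/a\in[0.1,0.9]$. Its components have length $\asymp1/L$ and spacing $\log3+o(1)$, and they lie at distance at least $c/L$ from $F$. When $t$ crosses one of them, $f_+(t)$ varies by $2\log9+o(1)$, so it crosses another.

The same holds as $\alpha$ varies, since the components move at speed $O(1/L)$. The value $t^+$ sweeps an interval of length about $4$. Nested intervals therefore give an $\alpha_1$ for which $\bar t_i=f_+^i(t^+)$ stays in $V$ forever. Let $\Lambda_i$ be the derivative of $f_+^i$ along this orbit. Then $\Lambda_{i+1}/\Lambda_i\asymp L$.

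*Step 3: safe points.* Call a number $\kappa>0$ *clear* if $L\kappa\Lambda_i\notin[1/X,X]$ for all $i\ge0$. In that case, let $J(\kappa)$ be the first $i$ with $L\kappa\Lambda_i>X$. One of $Xa^2$ and $X^4a^2$, with $a=e^{\alpha_1}$, is clear; call it $\kappa_0$. Restrict $\alpha$ to
$$\Omega_0=[\alpha_1-2\kappa_0,\ \alpha_1-\kappa_0].$$
Call $t$ *safe* if $t\notin F$ and $\kappa(t)$ is clear.

Consider an orbit starting at $\bar t_0-e_0$, where $e_0\asymp\kappa$ for a clear $\kappa\ge\kappa_0$. By (15), its deviations from the reference orbit satisfy
$$e_{i+1}=(\Lambda_{i+1}/\Lambda_i)\,e_i\,(1+O(Le_i))+O(X^4a^2).$$
For $i<J(\kappa)$, it follows that $e_i\asymp\kappa\Lambda_i=o(1/L)$, so these points avoid $F$. The derivative over $i\le J(\kappa)$ steps is $\asymp\Lambda_i$.

This applies to $t^\pm$, with $\kappa=\kappa_0$. It also applies to $f_\pm(t)$ for a safe $t$, with $\kappa=\kappa(t)$. For each critical orbit $(t_k)$, declare the time $J(\kappa_0)$ *free*. After a free time $k$ at which $t_k$ is safe, declare $k+1+J(\kappa(t_k))$ free.

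In the rest of the proof, $D_k$ and $Q_k$ denote the derivatives of $t_k$ with respect to $t_0$ and $\alpha$. At the first free time, $D_k\ge cX/(L\kappa_0)$. From one free time to the next, $D$ is multiplied by at least $cX$. At the intermediate times, the multiplier is $\asymp L\kappa\Lambda_i$, which increases geometrically and lies between $cLX^6a^2$ and $C/X$.

As long as the free times are safe, we thus have $\sum_{l\ge1}1/D_l=o(1)$. Together with (15), this gives
$$Q_l=(2+o(1))D_l,\qquad\sum_{l<k}D_l\le CD_k/X\quad\text{at free times }k.\tag{16}$$

*Step 4: keeping both orbits safe.* We construct nested compact intervals $\Omega_i$ of length $\kappa_0100^{-i}$. At each stage, each orbit has a current free time $k$ such that its earlier free times are safe throughout $\Omega_i$, and
$$W:=L\,|\Omega_i|\min_{\Omega_i}Q_k\ge\sqrt X.$$
This holds on $\Omega_0$ with the first free time.

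If $W\ge100\sqrt X$, we keep $k$, and this orbit imposes no constraint on $\Omega_{i+1}$.

Otherwise, (16) gives $L|\Omega_i|\sum_{l<k}Q_l=o(1)$ at the minimizing parameter. By (15), as in Lemma 3(d), $Q_k$ is then constant on $\Omega_i$ up to a factor $2$. So $t_k(\Omega_i)$ has length $\asymp\sqrt X/L$.

Such an interval meets at most one component of $F$. On either side of that component, it meets at most one interval of non-clear values, since these intervals are at least $cX/L$ apart. Each of these three sets has length $O(\log X/L)$ and moves at speed $O(1/L)$. So the unsafe parameters lie in at most three subintervals of $\Omega_i$, of relative length $O(\log X/\sqrt X)=o(1)$.

Choose $\Omega_{i+1}$ to avoid the at most six subintervals coming from the two orbits. For each orbit just treated, pass to the next free time. Its new value of $W$ is at least $cX\sqrt X\ge\sqrt X$.

Both orbits advance infinitely often, because $|\Omega_i|\to0$. At the limit parameter, both avoid $F$ forever and $D_k\to\infty$. Outside $F$, the coordinate $x$ stays away from the ends of $I$, and derivatives in $x$ and in $t$ are comparable at this fixed parameter. ∎

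**Proof of Theorem 2.** Take $a_0$ from Lemma 7. We check that the proof of Proposition 1, with $b=4$, is uniform near $a_0$.

At $a_0$, the $j_l$ of both critical orbits are bounded, because $\sigma_l\le C$ and $\inf d_l>0$. Fix $\varepsilon$ as in that proof and take $U$ large. By Lemma 5, a single $C_0$ works for both orbits on at least half of each small interval centered at $a_0$.

For the corresponding $M$, the conclusion of Lemma 4 holds with a single $\delta$, for all orbits and all $a$ near $a_0$. Otherwise, apply the limiting argument of that lemma along parameters tending to $a_0$. It gives an orbit at $a_0$ with $A_\infty<\infty$. Its itinerary is compatible, since $m$ depends only on $q$. After its last renewal, this orbit is guided by a critical orbit with $S_\infty<\infty$, which contradicts Lemma 7.

Hence Proposition 1 holds with a single $\delta_1$ on a set of good parameters that fills at least half of each small interval centered at $a_0$. On this set, Lemma 3(a) and (c) give, as in (11),
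$$D_k\ge c_1S_k^{1/2}\,\underline D_{k-1}.$$
Here $\underline D$ is now taken over both critical orbits, and $c_1$ is uniform.

Choose $k_0$ such that $c_1S_{k_0}^{1/2}>1$ for both orbits at $a_0$. By continuity, this remains true near $a_0$. Then $\underline D_k$ is constant for $k\ge k_0$, so both critical orbits are expanding.

Every attracting cycle attracts a critical orbit, so these parameters have no attracting cycle. The proof of Theorem 1, part 1, gives the remaining assertion. ∎

**Remark 1.** Away from the switching surfaces, the Jacobian of the full network is diagonal, and its $N$ opinion entries coincide at synchronized states. On every graph, an attracting cycle of (1) therefore attracts an open set of unsynchronized states. Along the chaotic trajectories of Theorems 1 and 2, all $N$ opinion exponents equal $\chi(\mu)>0$, so synchronization is linearly unstable there.

## VI. Conclusion

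We have proved that, for almost every threshold and almost every $\beta\in(1/2,5/6)$, limit cycles and chaos account for almost all synchronized trajectories of the model of [1]. For these thresholds, limit cycles are dense in the coupling. For every non-resonant threshold, chaos occupies a set of couplings of positive measure arbitrarily close to $1/2$.

Two cases are not covered. For $\beta\ge5/6$, the map $K$ has a critical point in the relevant range, and the estimates of Lemma 1 fail. For unsynchronized opinions, we do not describe the typical behavior outside the basins of Remark 1.
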